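# Exact Regulation by Learning-Based Model Predictive Control without Small Modeling Error or Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-based model predictive control (LBMPC) enforces constraints on a nominal linear model and optimizes over a learned one. Its robustness theorem places the state near the set point only when the modeling error and the learned correction are both small, and its convergence theorems assume sufficient excitation. This paper removes these restrictions by modifying the choice of input, with no loss of feasible region or safety. A single controller then regulates exactly every noise-free Lipschitz plant that could be regulated exponentially, under the same constraints, with a perfect model. It is not told the Lipschitz constant, the decay rate, or the equilibrium, and the learned model is arbitrary. Under a standard nondegeneracy condition, it spends $O(\log(1/\epsilon))$ steps farther than $\epsilon$ from equilibrium, the same order as with a perfect model. Without that condition, the count is $O(\epsilon^{-d})$ for a $d$-dimensional target set. Both orders are optimal. Noise of known size causes a proportional error. Exact regulation extends to any countable family of continuity moduli and decay rates, but not to all continuous plants.

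## 1 Introduction

A controller that learns must stay safe while its model is wrong, and it should eventually stop paying for that error. The LBMPC scheme of Aswani, Gonzalez, Sastry, and Tomlin [1] meets the first requirement by imposing tube constraints [2] on a nominal model. The learned model, called the oracle, enters only the cost. The second requirement is met only in part. Theorem 2 of [1] gives robust asymptotic stability (RAS) when the modeling error and the oracle are sufficiently small, so it guarantees nothing beyond constraint satisfaction when there is much to learn. The convergence theorems of [1] assume sufficient excitation, which a regulated system may not have.

Our aim is a controller that (a) keeps the feasible region and safety of LBMPC, (b) is robust for every oracle, (c) reaches the target for any modeling error that the tubes allow, whenever a perfect model would permit exponential regulation, and (d) does so at the optimal rate with no excitation assumption. The modeling error may be nonparametric, unmatched, nonsmooth, and non-affine in the input.

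The main idea is to require that inputs belong to a contracting trajectory which the data have not ruled out. If contraction then fails at some scale, the system has visited a point that is new at that scale and lies near an approximate equilibrium. There are few such points, and so the plant never has to be identified globally.

The closest results are the following. Zuliani, Soloperto, and Lygeros [4] prove convergence of a nonparametric adaptive MPC to a known equilibrium, using known regularity bounds and stabilizing ingredients designed beforehand. Köhler [6] tracks an unknown equilibrium without excitation. His result is for linearly parametrized plants with soft state constraints, and needs open-loop stability or small uncertainty. Ho, Le, Doyle, and Yue [5] bound the number of mistakes over a known compact model class, given a robust controller for each member. Their bound for general classes involves the packing number of the class, which for Lipschitz functions is exponential in a power of the inverse accuracy. Our class is not compact, no stabilizing controller for the plant is supplied, and the count is logarithmic in the nondegenerate case.

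Other guarantees require small mismatch [9] or closed-loop excitation [10], or concern regret for parametric LBMPC [8]. Prajapat et al. [7] reach a prescribed tolerance under a known kernel norm bound. They also enlarge the safe set, which we do not attempt.

Several ingredients are borrowed: Lipschitz consistency sets [11], contraction constraints [12], switching through a list of hypotheses [13], and selection of the nearest unfalsified hypothesis [5]. Charging errors to new data points appears in [14,15], and sums of covering numbers of near-optimal sets appear in global optimization [16].

After the preliminaries, we define the controller, prove the main theorem, and specialize it to offset-free tracking. We then treat non-Lipschitz plants. The paper ends with examples showing that the results are sharp.

## 2 Preliminaries

This section fixes the notation, the model, and the control objective.

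### 2.1 Mathematical Notation

Norms and distances refer to the maximum norm, and polytopes are convex and compact. A state-input pair is $z=(x,u)\in\mathbb R^D$, where $D=p+m$. The state component of a pair $s$ is $s^x$. Functions of type $\mathcal K$ and $\mathcal{KL}$ have their usual meaning. Subdivision into cubes shows that a ball of radius $R$ contains at most $(1+2R/\sigma)^D$ points whose mutual distances exceed $\sigma$.

### 2.2 Model

The state is measured, and the dynamics are

$$x_{n+1}=Ax_n+Bu_n+Y_n,\qquad Y_n=g(z_n)+w_n. \tag{1}$$

Here $g$ is the unknown modeling error and $w_n$ is noise. The values of $g$ and the residuals $Y_n$ lie in a known polytope $\mathcal W$. Put $f(z)=Ax+Bu+g(z)$ and $a=\|[A\ B]\|$. A *true trajectory* obeys $x_{i+1}=f(z_i)$, and a *nominal trajectory* obeys $x_{i+1}=Ax_i+Bu_i$.

Let $\mathcal X,\mathcal U$ be the constraint polytopes. We are given a polytope $\mathcal Z\subseteq\mathcal X\times\mathcal U$, with diameter $\Delta>0$ and state projection $\mathcal X_F$, such that

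$$(x,u)\in\mathcal Z,\ y\in\mathcal W\quad\Longrightarrow\quad Ax+Bu+y\in\mathcal X_F. \tag{2}$$

For LBMPC with a polytopic terminal set, $\mathcal Z$ consists of the states in $\mathcal X$ paired with their feasible first inputs. Then $\mathcal X_F$ is the feasible region, and (2) is the robust feasibility property of [1, Theorem 1] and [2]. We use nothing else about the tubes.

Hoffman's bound [17] states that the distance to a nonempty polyhedron is at most a constant times the constraint violation, with a constant that depends only on the constraint matrix. Applied to the sections of $\mathcal Z$, it gives $\kappa\ge1$ such that

$$\min_{u:(x,u)\in\mathcal Z}\|(x,u)-\hat z\|\le\kappa\|x-\hat x\|\qquad\text{for all }x\in\mathcal X_F,\ \hat z=(\hat x,\hat u)\in\mathcal Z. \tag{3}$$

### 2.3 Targets and Regulability

Modeling error moves the equilibria, so we specify the objective by a nonempty compact *target set* $\mathcal T\subseteq\mathcal Z$. It may be one point, or all pairs with a desired output.

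**Definition 1.** For $\Gamma\ge1$, the plant is *$\Gamma$-regulable* if $g$ is $\Gamma$-Lipschitz on $\mathcal Z$ and there is $s_*\in\mathcal T$ such that every $x\in\mathcal X_F$ starts a true trajectory in $\mathcal Z$ with

$$\|z_i-s_*\|\le\Gamma\,2^{-i/\Gamma}\|x-s_*^x\|\qquad\text{for all }i\ge0. \tag{4}$$

It is *regulable* if this holds for some $\Gamma$.

Condition (4) says exactly that a controller knowing $g$ could regulate exponentially within $\mathcal Z$. Our controller knows neither $\Gamma$ nor $s_*$.

Define the equilibrium residual and the set of approximate target equilibria by

$$\rho(s)=\|f(s)-s^x\|,\qquad \mathcal E(\tau)=\{s\in\mathcal T:\rho(s)\le\tau\}.$$

Let $H(\tau)$ be the least number of closed balls of radius $\tau$ that cover $\mathcal E(\tau)$. Taking $x=s_*^x$ in (4) shows that $s_*\in\mathcal E(0)$. Thus $H\ge1$ for a regulable plant, and $H(\tau)=1$ for $\tau\ge\Delta$.

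To compare with [1], we also fix a nominal steady state $\bar s\in\mathcal T$. We assume that every state of $\mathcal X_F$ starts a nominal trajectory in $\mathcal Z$ with $x_i\to\bar s^x$. This follows from the Lyapunov hypothesis of [1, Theorem 2] on $\mathcal X_F$.

Following [3], a controller is *RAS* if there is $\beta$ of type $\mathcal{KL}$ with the following property. For each $\epsilon>0$, there is $\delta>0$ such that every residual sequence with $\sup_n\|Y_n\|<\delta$ gives $x_n\in\mathcal X$ and $\|x_n-\bar s^x\|\le\beta(\|x_0-\bar s^x\|,n)+\epsilon$ for all $n$.

**Lemma 1.** *The nominal system satisfies (4) with $s_*=\bar s$ and some constant $\Gamma_0\ge1$.*

*Proof.* Translate so that $\bar s=0$. Near $0$, the polytope $\mathcal X_F$ coincides with the cone that it generates. So there is $\varrho>0$ such that each $x\in\mathcal X_F$ lies in $\lambda\mathcal X_F$ with $\lambda=\min\{1,\|x\|/\varrho\}$.

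There are finitely many vertices. Hence, for some $q\ge1$, each vertex starts a $q$-step nominal trajectory in $\mathcal Z$ that ends within $\varrho/2$ of $0$, and therefore in $\frac12\mathcal X_F$. By convex combination and scaling, each point of $\lambda\mathcal X_F$ starts a $q$-step trajectory in $\lambda\mathcal Z\subseteq\mathcal Z$ that ends in $\frac\lambda2\mathcal X_F$. Concatenating these gives $\|z_i\|\le(2\Delta/\varrho)2^{-i/q}\|x\|$. Take $\Gamma_0=\max\{q,2\Delta/\varrho\}$. ∎

## 3 LBMPC with Contracting Plans

The controller runs through stages $k=0,1,\ldots$. Stage $0$ trusts the nominal model, and stage $k\ge1$ tests the hypothesis that the plant is $\Gamma_k$-regulable. Each stage consists of blocks of $N_k$ steps, where

$$\Gamma_k=2^k\Gamma_0,\qquad N_k=1+\lceil\Gamma_k\log_2(8\Gamma_k)\rceil.$$

Note that $\Gamma_k2^{-i/\Gamma_k}\le1/8$ for $i\ge N_k-1$. The controller has one further parameter, the assumed noise level $\nu\ge0$.

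### 3.1 Construction of the Controller

**Definition 2.** Consider a block of stage $k$ that starts at time $t$ and has target $s\in\mathcal T$. Write $\Gamma=\Gamma_k$ and $N=N_k$. For $0\le l<N$, a *plan at time $t+l$* is a sequence $\hat z_l,\ldots,\hat z_N\in\mathcal Z$ with $\hat x_l=x_{t+l}$ such that

$$\|\hat z_i-s\|\le\Gamma\,2^{-i/\Gamma}\|x_t-s^x\|\qquad(l\le i\le N), \tag{5}$$

$$\|\hat y_i-Y_n\|\le\Gamma\|\hat z_i-z_n\|+\nu\qquad(l\le i<N,\ n<t), \tag{6}$$

where $\hat y_i=\hat x_{i+1}-A\hat x_i-B\hat u_i$. In stage $0$, condition (6) is replaced by $\hat y_i=0$.

The controller follows three rules.

1. **Target.** In stage $0$ the target is $\bar s$, and Lemma 1 provides a plan at the start of each block. In a later stage, number the blocks $j=1,2,\ldots$. The *candidates* for block $j$ are the points $s\in\mathcal T$ that have a plan at the start of the block and satisfy
$$\|s-s_i\|\ge\|s_{i+1}-s_i\|\qquad(1\le i\le j-2). \tag{7}$$
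They form a compact set. The first target $s_1$ is any candidate, and for $j\ge2$ the target $s_j$ is a candidate nearest to $s_{j-1}$.

2. **Input.** If a plan exists at time $n=t+l$, solve the LBMPC problem with the extra constraint that $(x_n,u_n)$ is the first element of a plan. Apply $u_n$ and store that plan. Any feasible solution may be used. If no plan exists, keep the stored plan and apply an input that minimizes $\|z_n-\hat z_l\|$ subject to $z_n\in\mathcal Z$.

3. **Stage.** Stage $0$ ends after the first block containing a residual with $\|Y_n\|>\nu$. A later stage ends when there is no candidate, in which case any input with $z_n\in\mathcal Z$ is applied for one step. The next stage keeps the data and discards the constraints (7).

The oracle and the cost of LBMPC select among the inputs allowed by Rule 2. They play no part in the proofs.

### 3.2 Safety, Stability, and Regulation

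We can now state the main result.

**Theorem 1.** *Let $x_0\in\mathcal X_F$. The following hold for every choice of oracles and costs.*

*(a) Safety: the controller is defined at all times, and $z_n\in\mathcal Z\subseteq\mathcal X\times\mathcal U$.*

*(b) Robustness: there is $C_0$, depending only on $A,B,\mathcal Z,\Gamma_0$, such that $\sup_n\|Y_n\|\le\delta\le\nu$ implies*

$$\|z_n-\bar s\|\le\Gamma_0\,8^{-\lfloor n/N_0\rfloor}\|x_0-\bar s^x\|+C_0\delta.$$

*In particular, the controller is RAS for every $\nu>0$.*

*(c) Regulation: suppose the plant is $\Gamma_*$-regulable and $\sup_n\|w_n\|\le\nu$. There is $C$, depending only on $A,B,\mathcal Z,\Gamma_0,\Gamma_*$, such that for all $\epsilon>0$ with $C\nu\le\epsilon\le\Delta$,*

$$\#\{n\ge0:\operatorname{dist}(z_n,\mathcal E(\epsilon))>\epsilon\}\le C\sum_{i\ge0:\ 2^i\epsilon\le\Delta}H(2^i\epsilon). \tag{8}$$

*Hence $\limsup_n\operatorname{dist}(z_n,\mathcal T)\le C\nu$. If $\nu=0$, then $\operatorname{dist}(z_n,\mathcal E(0))\to0$ and $z_{n+1}-z_n\to0$.*

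*Proof.* Every block begins with a plan, and every rule chooses $z_n\in\mathcal Z$. This choice is possible when $x_n\in\mathcal X_F$, and it gives $x_{n+1}\in\mathcal X_F$ by (2). Induction proves (a).

Consider a block of length $N$ that starts at time $t$. Let $e_l=\|x_{t+l}-\hat x_l\|$, measured against the plan stored when $u_{t+l}$ is applied, or against the last stored plan if $l=N$. Storing a new plan resets this error to zero. Therefore (3) gives, for $0\le l<N$,

$$e_0=0,\qquad\|z_{t+l}-\hat z_l\|\le\kappa e_l,\qquad e_{l+1}\le a\kappa e_l+\|Y_{t+l}-\hat y_l\|. \tag{9}$$

Under the hypothesis of (b), stage $0$ never ends. Then (9) gives $e_l\le c_0\delta$ with $c_0=(2+a\kappa)^{N_0}$. By (5),

$$\|x_{t+N_0}-\bar s^x\|\le\tfrac18\|x_t-\bar s^x\|+c_0\delta,\qquad\|z_{t+l}-\bar s\|\le\Gamma_0\|x_t-\bar s^x\|+\kappa c_0\delta.$$

Iterating proves (b) with $C_0=(2\Gamma_0+\kappa)c_0$. We prove (c) in five steps.

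*Step 1: the stage is bounded.* Let $k_*$ be the least $k\ge1$ with $\Gamma_k\ge\Gamma_*$. We claim that $s_*$ is a candidate for every block of stage $k_*$. The true trajectory in (4) satisfies (5). It satisfies (6) because $\hat y_i=g(\hat z_i)$ and $\|w_n\|\le\nu$. Moreover, if $s_*$ is a candidate for block $i+1$, then Rule 1 gives $\|s_{i+1}-s_i\|\le\|s_*-s_i\|$. So $s_*$ satisfies (7) by induction, and no stage after $k_*$ is reached.

Define

$$G=\Gamma_{k_*},\quad\bar N=N_{k_*},\quad b=a+G+2,\quad\Lambda=\kappa b,\quad\eta=(40\kappa G\Lambda^{\bar N})^{-1}.$$

In Steps 2–4, fix one stage and a scale $\tau>0$ with $\nu\le\eta\tau$.

*Step 2: a block contracts or visits a new point.* Consider a block with start $t$, length $N$, and target $s$, where $\|x_t-s^x\|\le\tau$. Say that it *succeeds* if all its pairs lie within $b\tau$ of $s$ and

$$\|z_{t+N-1}-s\|\le\tau/4,\qquad\|x_{t+N}-s^x\|\le\tau/4. \tag{10}$$

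Call a pair of the block *new* if its distance from every $z_n$ with $n<t$ exceeds $\eta\tau$.

Suppose the stage is not $0$. If $z_{t+l}$ is not new, choose $n<t$ with $\|z_{t+l}-z_n\|\le\eta\tau$. The Lipschitz property, (6), and (9) give

$$\begin{aligned}\|Y_{t+l}-\hat y_l\|&\le\|Y_{t+l}-Y_n\|+\|Y_n-\hat y_l\|\\&\le(G\eta\tau+2\nu)+\big(G(\eta\tau+\kappa e_l)+\nu\big)\le G\kappa e_l+5G\eta\tau.\end{aligned}$$

Thus $e_{l+1}\le\Lambda e_l+5G\eta\tau$. Since $\Lambda\ge2$, whenever none of the first $l$ pairs is new we have

$$\kappa e_l\le5\kappa G\Lambda^l\eta\tau\le\tau/8.$$

For $l<N$, this and (5) imply $\|z_{t+l}-s\|\le G\tau+\tau/8\le b\tau$. In particular, the first new pair, if there is one, lies within $b\tau$ of $s$. If no pair is new, then (5) at indices $N-1$ and $N$ gives (10).

So a block that does not succeed contains a new pair within $b\tau$ of its target. In stage $0$, the same recursion holds as long as $\|Y_n\|\le\nu$. There, only the last block can fail to succeed.

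*Step 3: few blocks are exceptional.* For block $j$ of the stage, with start $t_j$, set

$$r_j=\max\{\|x_{t_j}-s_j^x\|,\ \rho(s_j)/b\}.$$

We have $r_j\le\Delta$, because $f(\mathcal Z)\subseteq\mathcal X_F$. Call block $j$ *$\tau$-exceptional* if $r_j\le\tau$ and either it does not succeed, or the stage has a next block and $\|s_{j+1}-s_j\|>\tau/4$. The target of such a block belongs to $\mathcal E(b\tau)$.

Stage $0$ has at most one exceptional block. In a later stage, choose one new pair as in Step 2 from each exceptional block that does not succeed. These pairs are mutually more than $\eta\tau$ apart, and they lie in a union of $H(b\tau)$ balls of radius $2b\tau$.

For the other exceptional blocks, (7) gives $\|s_{j'}-s_j\|\ge\|s_{j+1}-s_j\|>\tau/4$ for every $j'>j$. Their targets are therefore mutually more than $\tau/4$ apart. The number of $\tau$-exceptional blocks is at most

$$c\,H(b\tau),\qquad c=(1+4b/\eta)^D+(1+8b)^D. \tag{11}$$

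*Step 4: few blocks have a given scale.* Suppose that $r_j\le\tau$, that block $j$ is not exceptional, and that block $j+1$ exists and starts at time $t$. By (10),

$$\|z_{t-1}-s_{j+1}\|\le\tau/2,\qquad\|x_t-s_{j+1}^x\|\le\tau/2.$$

Since $x_t=f(z_{t-1})+w_{t-1}$ and $\nu\le\tau/2$, we also have

$$\rho(s_{j+1})\le(a+G)\tau/2+\nu+\tau/2\le b\tau/2.$$

Hence $r_{j+1}\le\tau/2$.

Now list in order the blocks with $r_j\le\tau$. If a member other than the first has $r_j>\tau/2$, then its predecessor in the list must be exceptional. Consequently,

$$\#\{j:\tau/2<r_j\le\tau\}\le1+cH(b\tau)\le(1+c)H(b\tau). \tag{12}$$

*Step 5: summation.* Let $0<\epsilon\le\Delta$ satisfy $\epsilon\ge b\nu/\eta$, and put $\tau_i=2^i\epsilon/b$. If a block has $r_j\le\tau_0$ and is not $\tau_0$-exceptional, then all its pairs lie within $\epsilon$ of $s_j\in\mathcal E(\epsilon)$.

Every other block is counted by (11) at scale $\tau_0$, or by (12) at a scale $\tau_i<2\Delta$ with $i\ge1$. At most $k_*$ steps belong to no block. The left side of (8) is therefore at most

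$$k_*+(k_*+1)\bar N(1+c)\sum_{i\ge0:\ 2^i\epsilon<2b\Delta}H(2^i\epsilon).$$

At most $2+\log_2b$ terms have $2^i\epsilon>\Delta$, and each of them equals one. The sum in (8) is at least one, so (8) follows for a suitable $C\ge b/\eta$.

Finally, let $\nu=0$. The compact sets $\mathcal E(\epsilon)$ decrease to $\mathcal E(0)$, so (8) gives $\operatorname{dist}(z_n,\mathcal E(0))\to0$. For each $\tau>0$, all but finitely many blocks stay within $b\tau$ of their target and are followed by a change of target of at most $\tau/4$. Thus $z_{n+1}-z_n\to0$. ∎

*Remark 1.* Parts (a) and (b) give the conclusions of Theorems 1 and 2 of [1] for the modified controller, with exponential decay and linear gain. They require no convexity of the cost and no continuity or smallness of the oracle. Part (c) covers modeling errors that those theorems do not reach. If no nominal steady state $\bar s$ is available, one can set $\Gamma_0=1$ and start in stage $1$. Parts (a) and (c) are unaffected.

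*Remark 2.* The extra constraint need not obstruct a good oracle. Suppose there is no noise, $\mathcal T=\{s_*\}$, and the stage is $k_*$. If the closed loop of unmodified LBMPC satisfies (4) with constant $\Gamma_{k_*}$, then its own future trajectory is a plan at every time. None of its inputs is then excluded.

We call the target *nondegenerate* if $\mathcal E(0)$ is finite and, for some $\mu>0$,

$$\rho(s)\ge\mu\operatorname{dist}(s,\mathcal E(0))\qquad\text{for all }s\in\mathcal T. \tag{13}$$

For a regulable plant, this always holds when $\mathcal T$ is a single point.

**Corollary 1.** *Suppose the plant is regulable and noise-free, and let $\nu=0$.*

*(a) If the target is nondegenerate, then $z_n$ converges to a point of $\mathcal E(0)$. The distance $\operatorname{dist}(z_n,\mathcal E(0))$ exceeds $\epsilon$ only $O(\log(1/\epsilon))$ times as $\epsilon\to0$, and its $q$-th powers are summable for every $q>0$.*

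*(b) If $\mathcal T$ lies in an affine subspace of dimension $d\ge1$, then the count in (8) is $O(\epsilon^{-d})$.*

*(c) If $\mathcal E(0)=\{(x_*,u_*)\}$, then $u_n-\pi(x_n)\to0$ for every feedback $\pi$ that is continuous at $x_*$ and has $\pi(x_*)=u_*$.*

*Proof.* Under (13), the set $\mathcal E(\tau)$ lies within $\tau/\mu$ of $\mathcal E(0)$. Hence $H(\tau)\le|\mathcal E(0)|\lceil1/\mu\rceil^D$, and (8) shows that the distance to $\mathcal E(0)$ exceeds $(1+1/\mu)\epsilon$ only $O(\log(1/\epsilon))$ times. Summing over dyadic $\epsilon$ gives summability. The limit is a single point because $\mathcal E(0)$ is finite and $z_{n+1}-z_n\to0$.

In (b), the usual volume bound gives $H(\tau)\le(1+2\Delta/\tau)^d$, and the resulting sum is dominated by a geometric series. In (c), Theorem 1 gives $z_n\to(x_*,u_*)$. ∎

*Remark 3.* In (c), $\pi$ can be a stabilizing MPC that knows the true dynamics. The applied control then converges to that of this MPC deterministically and without excitation. This is a statement along the closed-loop trajectory. The statements of [1] under excitation concern every feasible state.

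#### 3.2.1 Example: Offset-Free Tracking

Let $\mathcal T=\{z\in\mathcal Z:C_yx=y_*\}$ for an output matrix $C_y$ and a reference $y_*$. The hypotheses above then follow from familiar conditions on the true plant.

**Proposition 1.** *Suppose $g$ is Lipschitz and $f$ is differentiable at each point of $\mathcal E(0)$.*

*(a) Suppose $s_*\in\mathcal E(0)$ is interior to $\mathcal Z$, and the linearization at $s_*$ is stabilizable. If true trajectories in $\mathcal Z$ come arbitrarily close to $s_*^x$ from every state of $\mathcal X_F$, then the plant is regulable.*

*(b) If $\mathcal E(0)$ is nonempty and*
$$\begin{bmatrix}\partial_xf-\mathbb I&\partial_uf\\C_y&0\end{bmatrix}$$
*has full column rank at each of its points, then the target is nondegenerate.*

*Proof.* A linear feedback that stabilizes the linearization gives an open ball, of some radius $\varrho$ about $s_*^x$, from which true trajectories stay in $\mathcal Z$ and satisfy $\|z_i-s_*\|\le c\lambda^i\|x-s_*^x\|$ with $0<\lambda<1$. Every state of $\mathcal X_F$ can reach this ball. By (3) and continuity of $f$, all nearby states can reach it in the same number of steps. Compactness gives a uniform bound $q$ on this number. Outside the ball, $\|x-s_*^x\|\ge\varrho$. So every state starts a trajectory with

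$$\|z_i-s_*\|\le\max\{c,\Delta/\varrho\}\lambda^{i-q}\|x-s_*^x\|,$$

which proves (a).

For $s\in\mathcal T$, we have $\rho(s)=\|(f(s)-s^x,\ C_ys^x-y_*)\|$. The rank condition gives $\rho(s)\ge\mu'\|s-s^\circ\|$ near each $s^\circ\in\mathcal E(0)$, for some $\mu'>0$. Thus the compact set $\mathcal E(0)$ is discrete, and hence finite. Away from these neighborhoods, $\rho$ has a positive lower bound on $\mathcal T$. This proves (13). ∎

## 4 Beyond Lipschitz Modeling Error

Lipschitz continuity and exponential decay produce the rates above, but convergence needs much less. A *profile* is a pair $(\omega,\beta)$ of functions of type $\mathcal K$ and $\mathcal{KL}$. A plant has this profile if $\|g(z)-g(z')\|\le\omega(\|z-z'\|)$ on $\mathcal Z$, and (4) holds for some $s_*\in\mathcal T$ with right side $\beta(\|x-s_*^x\|,i)$.

**Theorem 2.** *For every sequence of profiles $(\omega_k,\beta_k)$, $k\ge1$, there is one controller that keeps $z_n\in\mathcal Z$ and gives $\operatorname{dist}(z_n,\mathcal E(0))\to0$ for every $x_0\in\mathcal X_F$ and every noise-free plant having one of these profiles.*

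*Proof.* Use the controller of Section 3 with $\nu=0$, starting in stage $1$. Write $r=\|x_t-s^x\|$, and make three changes in stage $k$.

- The right sides of (5) and (6) become $\beta_k(r,i)$ and $\omega_k(\|\hat z_i-z_n\|)$.
- The block length is the least $N\ge1$ with $\beta_k(r,N)\le r/8$.
- A block ends early, before the next input is applied, if $e_l>r/8$.

The length $N$ is lower semicontinuous in $r$. Truncating plans and taking limits therefore shows that the candidate sets are still compact. Safety follows as before. By the argument of Step 1, a stage whose profile is valid never ends. So there is a last stage $k$, and we consider only its blocks.

Put $r_j=\|x_{t_j}-s_j^x\|$ and $\delta_j=\|s_{j+1}-s_j\|$. Let $\alpha_j$ be the largest distance from a pair of block $j$ to the set of pairs visited before that block. The separation arguments of Step 3 and compactness of $\mathcal Z$ give $\alpha_j\to0$ and $\delta_j\to0$. If $\omega$ is a modulus of $g$, then the calculation of Step 2 gives

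$$e_{l+1}\le\Phi(e_l,\alpha_j),\qquad\Phi(e,\alpha)=a\kappa e+\omega(\alpha)+\omega_k(\alpha+\kappa e).$$

The function $\Phi$ is continuous and nondecreasing, and $\Phi(0,0)=0$.

Fix $\tau>0$. Blocks with $r_j\ge\tau$ have bounded length, because $\beta_k(\Delta,N)\le\tau/8$ for large $N$. For large $j$, all errors in such a block are therefore at most $\tau/8$. The block is completed, and

$$r_{j+1}\le r_j/8+\tau/8+\delta_j\le r_j/2.$$

If instead $r_j<\tau$, then the error at the last applied input is at most $\tau/8$. For large $j$ this gives

$$r_{j+1}\le\theta(\tau):=\beta_k(\tau,0)+\Phi(\tau,\tau)+\tau.$$

The two cases imply $\limsup_jr_j\le\theta(\tau)$. Letting $\tau\to0$ gives $r_j\to0$.

Within block $j$, we have $\|z_n-s_j\|\le\beta_k(r_j,0)+\kappa r_j/8$. Together with $\delta_j\to0$, this gives $\operatorname{dist}(z_n,\mathcal T)\to0$ and $f(z_n)-x_n=x_{n+1}-x_n\to0$. Every limit point of $z_n$ thus lies in $\mathcal E(0)$. ∎

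*Example 1.* Take $\omega_k(r)=kr^{1/k}$ and $\beta_k(r,i)=kr^{1/k}(1+i)^{-1/k}$. One controller then regulates every Hölder plant for which a perfect model achieves a decay bound $cr^\gamma(1+i)^{-\gamma}$ with $\gamma>0$. None of the constants or exponents has to be known.

## 5 Examples Showing Sharpness

A single family of plants shows the limits of these results. Let $x=(\xi,\zeta)\in\mathcal X=[0,1]\times[0,1]^m$ and $\mathcal U=[0,1]^m$, with

$$\xi_{n+1}=\xi_n/2+h(\xi_n,u_n),\qquad\zeta_{n+1}=u_n,\qquad0\le h\le\tfrac12.$$

Here $\mathcal W=[0,\frac12]\times\{0\}$, and $\mathcal Z=\mathcal X\times\mathcal U$ satisfies (2). For compact nonempty $\mathcal V\subseteq\mathcal U$, take $\mathcal T=\{(0,v,v):v\in\mathcal V\}$. If $h$ depends only on $u$ and vanishes at some $v\in\mathcal V$, then holding $u=v$ gives (4) with $\Gamma=1$. In this section, a controller is any deterministic causal rule with values in $\mathcal U$.

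### 5.1 Optimality of the Rates

**Proposition 2.** *Let $\xi_0=1$ and $0<\epsilon\le1/4$. Suppose $\mathcal V$ contains $P$ points at mutual distance at least $4\epsilon$. For every controller, there is a $1$-regulable plant for which $\operatorname{dist}(z_n,\mathcal T)>\epsilon$ at least $\max\{P-1,\log_2(1/\epsilon)\}$ times.*

*Proof.* Every plant in the family has $\xi_n\ge2^{-n}$, which gives the logarithmic bound. Now run the controller for $P-1$ steps against $h\equiv2\epsilon$. Its inputs miss the open ball of radius $2\epsilon$ about one of the $P$ points, say $v$. The $1$-regulable plant $h(u)=\min\{2\epsilon,\|u-v\|\}$ produces the same history, and so $\xi_1,\ldots,\xi_{P-1}\ge2\epsilon$. ∎

*Remark 4.* For $\mathcal V=[0,1]^d\times\{0\}$, one can take $P\ge(4\epsilon)^{-d}$. Both orders in Corollary 1 are therefore optimal, and the logarithmic one is optimal even when $g$ is known. For $\mathcal V=\mathcal U$ and $\epsilon=1/8$, we have $P=3^m$, and the plants in the proof satisfy (13) with $\mu=1/4$. So the constant in the logarithmic bound must grow exponentially with dimension.

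### 5.2 Limits on Stronger Guarantees

Three natural strengthenings of our theorems are false. The first argument builds on the density requirement in global optimization [18], and the third adapts the adversary of Xie and Guo [14].

**Proposition 3.** *Let $m=1$.*

*(a) For $\mathcal V=[0,1]$, no controller gives $\xi_n\to0$ for every continuous $h=h(u)$ that has a zero.*

*(b) For $\mathcal V=\{0\}$, no controller is RAS and also gives $x_n\to0$ for every regulable plant and initial state.*

*(c) For $\mathcal V=\{0\}$, every controller, and every $\delta\in(0,\frac13]$, there is a $9$-regulable plant whose state moves from $(\delta,0)$ to a point with $\xi>\frac13$.*

*Proof.* (a) Suppose such a controller exists, and fix the initial state. Against any continuous $h>0$, its inputs are dense in $[0,1]$. Otherwise, we could insert a zero of $h$ in an unvisited interval without changing the trajectory, along which $\xi_{n+1}\ge\min h>0$.

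We construct continuous functions $h_k$ with values in $[2^{-k},\frac12]$. Each equals $\frac12$ on $[\frac12,1]$ and equals $2^{-k}$ on a nondegenerate closed interval $I_k$. Start with $h_1\equiv\frac12$, $I_1=[0,\frac14]$, and $n_0=0$.

By density, the run against $h_k$ has a time $n_k>n_{k-1}$ with $u_{n_k}\ge\frac12$. Choose an open subinterval of $I_k$ that avoids $u_0,\ldots,u_{n_k}$. Lower $h_k$ continuously within it, by at most $2^{-k-1}$, so that the result $h_{k+1}$ equals $2^{-k-1}$ on a closed subinterval $I_{k+1}$.

The uniform limit $h$ is continuous and vanishes on $\bigcap_kI_k$. Its run agrees with that of $h_k$ through time $n_k$. Hence $\xi_{n_k+1}\ge\frac12$ for every $k$, a contradiction.

(b) Suppose the controller is RAS. For small $\delta>0$, the initial state $(2\delta,0)$ and the residuals $Y_n\equiv(\delta,0)$ give $\|x_n\|\le\frac12$ for all $n$. Thus $u_n=\zeta_{n+1}\le\frac12$, while $\xi_n\equiv2\delta$. The same trajectory is produced by the Lipschitz plant

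$$h(\xi,u)=\min\{1,2-2u\}\cdot\min\{\delta,\max\{\xi-\delta,0\}\}.$$

It remains to check that this plant is regulable. If $\xi\le\delta$, then $u\equiv0$ gives $\|z_i\|\le2^{-i}\|x\|$. If $\xi>\delta$, use $u=1$ for $q=\lceil\log_2(1/\delta)\rceil$ steps and $u=0$ afterward. Then $\xi_i=2^{-i}\xi$, and $\|z_i\|\le2^{q-i}\le(2^q/\delta)2^{-i}\|x\|$.

(c) Present the controller with the states $\xi_n=2^n\delta$ for as long as $\xi_n\le\frac13$. After seeing $u_n$, choose $\gamma(\xi_n)\in\{0,\xi_n\}$ with $|u_n-\gamma(\xi_n)|\ge\xi_n/2$. Put $\gamma(0)=0$, interpolate linearly, and extend by a constant after the last node. Then $\gamma$ is $2$-Lipschitz and $0\le\gamma(\xi)\le\xi$.

The function

$$h(\xi,u)=\min\{\tfrac12,\ \tfrac32\xi,\ 3|u-\gamma(\xi)|\}$$

is $9$-Lipschitz. It gives $\xi_{n+1}=2\xi_n$ along the presented history, so the state exceeds $\frac13$. The feedback $u=\gamma(\xi)$ gives $\|z_i\|\le2\cdot2^{-i}\|x\|$, so the plant is $9$-regulable. ∎

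*Remark 5.* By (a), the countable family in Theorem 2 cannot be replaced by all profiles. By (b), the choice between $\nu>0$, which gives RAS, and $\nu=0$, which gives exact regulation, is unavoidable. By (c), the count (8) cannot be replaced by a $\mathcal{KL}$ bound that is uniform over plants, even when the equilibrium and the constant $\Gamma_*=9$ are known.

## 6 Conclusion

LBMPC separates safety from the quality of the learned model. We have shown that regulation can be separated from it as well. Within the same feasible region, contracting plans give exact regulation without small modeling error, known regularity constants, or an excitation assumption. The time spent away from the target is governed by the size of the set of approximate equilibria, and it has optimal order in both the nondegenerate case and the worst case.

Several questions remain. The plan constraints are finite-dimensional but nonconvex, their number grows with the data, and the constants in our bounds are large. We therefore make no claim of real-time performance. It would also be useful to allow measurement noise, and to combine these guarantees with a safe set that grows as the plant is learned.
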